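# On the Frequency of Reversals in Bayesian Beliefs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a bandit problem with countably many outcomes, an observer who knows the true parameter may see a Bayesian's beliefs oscillate forever. This paper determines how often large oscillations can occur. Let the true distribution $\theta$ of an arm have full support, and let the prior give positive probability to parameters at finite Kullback–Leibler divergence from $\theta$. If the rewards form a convergent sequence, the Gittins index makes $O(T^{1/2})$ large swings in $T$ plays, in expectation. Otherwise the largest possible growth exponent is exactly $(2-\gamma)/(3-2\gamma)$, where $\gamma=\inf\{s>0:\sum\theta_i^s<\infty\}$. For geometric or Poisson outcomes the sharp order is then $T^{2/3}$. For generic pairs of parameters and priors there is no sublinear bound. *JEL* Classification Numbers: C11, D83.

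## I. INTRODUCTION

By her own reckoning a Bayesian seldom changes her mind. Her posterior probability of an event is a martingale, so the upcrossing inequalities of Doob [7] and Dubins [8] bound the expected number of its large swings by a constant. Davis [5] and Leike and Hutter [17] study the sharpness of such bounds, and Augenblick and Rabin [2] turn a related identity into a test of rational updating. All of these statements refer to the decision-maker's own probability measure.

Feldman [10] stressed the different viewpoint of an observer who knows the true parameter. Using a theorem of Freedman [12], he exhibited two-armed bandits, with independent arms and countably many outcomes, in which this observer generically sees beliefs that never settle. Berk [4] had shown that beliefs can oscillate even with finitely many outcomes if the prior excludes the truth. Later work under the objective measure describes where beliefs concentrate and which limits are possible [13, 20], and shows that expected posteriors can rise and fall many times [15].

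This paper asks what remains of the upcrossing inequality for the observer. *How many times in $T$ plays can the belief about an arm, or the Gittins index that governs play, move by a fixed amount?*

We know of no earlier treatment of this question for general priors. The nearest quantitative results concern finitely many hypotheses. In Berk's example the log odds follow a random walk, which gives order $T^{1/2}$. Devroye, Lugosi and Neu [6] bound by $O(\sqrt{T\log m})$ the expected number of changes of leader among $m$ experts whose bounded losses are perturbed by independent random walks. A general prior has infinitely many hypotheses and unbounded log-likelihoods, and the square-root rate then turns out to be wrong.

Our one assumption on the prior is that it charges the parameters at *finite* divergence from the truth. The consistency theorem of Schwartz [19] requires much more, namely positive mass at arbitrarily small divergence. When $\theta$ has full support, the largest possible growth exponents of the number of swings are as follows (Proposition 4.8).

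| Quantity | Largest exponent |
|---|---|
| Gittins index, convergent rewards | $1/2$ |
| Forecast of a finite or cofinite event | $1/2$ |
| Gittins index, nonconvergent rewards | $(2-\gamma)/(3-2\gamma)$ |
| Forecast of any other event | $(2-\gamma)/(3-2\gamma)$ |
| Posterior, in total variation | $(2-\gamma)/(3-2\gamma)$ |

When $\theta$ has finite support the last entry becomes $1/2$. Infinitely many possible outcomes, however improbable, raise it to at least $2/3$.

## II. NOTATION AND MATHEMATICAL PRELIMINARIES

### II.1. *Notational Conventions*

Let $\mathbb N=\{1,2,\dots\}$. The probability measures on a space $W$, with the weak topology, are denoted by $P(W)$, and $\Theta=P(\mathbb N)$. The total variation distance is $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$. The divergence is $D(\theta\|q)=\sum_i\theta_i\log(\theta_i/q_i)$.

For a finitely supported vector $n\ge0$ write $q^n=\prod_iq_i^{n_i}$, with $0^0=1$. The $i$th unit vector is $e_i$. The letters $c$ and $C$ denote positive constants that do not depend on the horizon. For $\theta\in\Theta$ put
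$$\gamma=\inf\Big\{s>0:\sum_i\theta_i^s<\infty\Big\}\in[0,1],\qquad \kappa=\frac{2-\gamma}{3-2\gamma}\in\Big[\frac23,1\Big].$$

### II.2. *Counting Swings*

Let $x(t)$ be a path in a metric space and let $0<\varepsilon\le1$. The *swing count* $S_\varepsilon(T;x)$ is the largest number of pairs of dates
$$0\le s_1<t_1\le s_2<t_2\le\dots\le T$$
such that each $x(t_j)$ is at distance at least $\varepsilon$ from $x(s_j)$. The *exponent* of $x$ is
$$\sup_{\varepsilon}\ \limsup_{T\to\infty}\frac{\log(1+S_\varepsilon(T;x))}{\log T}.$$

Cutting an interval in two loses at most one swing. Upper bounds can therefore be proved on windows $[T,2T]$ and summed dyadically. If $ES_\varepsilon(T;x)=O(T^a)$ for every $\varepsilon$, then the exponent is at most $a$ a.s., by Markov's inequality and the Borel–Cantelli lemma along powers of two.

## III. THE MODEL

### III.1. *Preliminary Description*

The model is that of [10]. There are two arms, each with countably many outcomes and bounded rewards. The discount factor is $\alpha\in(0,1)$, and the arms are independent under the prior.

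The belief about an arm changes only when that arm is played. We therefore fix one arm and let $t$ count its plays. Every upper bound obtained on this clock holds in calendar time under every policy.

Label the outcomes by $\mathbb N$ and scale the rewards so that $R:\mathbb N\to[0,1]$. Put $r(q)=\sum_iR(i)q_i$. Under the objective measure $Q_\theta$ the outcomes $\omega_1,\omega_2,\dots$ are i.i.d. with law $\theta$, which is assumed not to be a point mass. Unless stated otherwise, probabilities and the expectation $E$ refer to $Q_\theta$.

### III.2. *Posterior Beliefs and the Gittins Index*

For a prior $\mu\in P(\Theta)$ let
$$Z(n)=\int q^n\,\mu(dq),\qquad \nu_n(dq)=\frac{q^n\mu(dq)}{Z(n)}.$$
If $N(t)$ is the vector of outcome counts after $t$ plays, the posterior is $\nu(t)=\nu_{N(t)}$. Its swings are measured in total variation. The *forecast* of $A\subset\mathbb N$ is $p_A(t)=\int q(A)\,d\nu(t)$, and $p_i=p_{\{i\}}$.

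The priors of interest form the class
$$\mathcal D(\theta)=\big\{\mu:\ \mu\{q:D(\theta\|q)<\infty\}>0\big\}.$$
For these priors $Z(N(t))>0$ for all $t$, a.s. Permuting finitely many outcomes changes only finitely many posteriors. By the Hewitt–Savage zero–one law [16], exponents are therefore a.s. constant, as are upper limits of counts divided by a positive power of $T$.

Let $M(\nu)$ be the least retirement payment at which stopping at once is optimal, and put $I=(1-\alpha)M$. It is optimal to play an arm with the largest index $I$ [14].

**LEMMA 3.1.** *For beliefs $\nu,\nu'$ and any real $x$,*
$$|I(\nu)-x|\le\frac1{1-\alpha}\int|r-x|\,d\nu,\qquad |I(\nu)-I(\nu')|\le\frac{\|\nu-\nu'\|}{1-\alpha}.$$

*Proof.* For a stopping time $U\ge1$, let $a_U(q)\in[1,(1-\alpha)^{-1}]$ be the $Q_q$-mean of $\sum_{t<U}\alpha^t$. Retiring at $U$ with payment $m$ is worth $m+\int a_U\,(r-(1-\alpha)m)\,d\nu$. Hence
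$$I(\nu)=\sup_U\frac{\int a_Ur\,d\nu}{\int a_U\,d\nu},$$
which gives the first inequality. For the second, the function $a_U\,(r-I(\nu))$ has nonpositive $\nu$-mean and takes values in an interval of length $(1-\alpha)^{-1}$. Its $\nu'$-mean is thus at most $\|\nu-\nu'\|/(1-\alpha)$. Now interchange $\nu$ and $\nu'$. ∎

## IV. OBJECTIVE UPCROSSING THEOREMS

### IV.1. *A Square-Root Law*

The forecast of outcome $i$ increases with the number of times $i$ has been seen. It can swing only when that number crosses a threshold determined by the other data. The count is spread over about $T^{1/2}$ values, and we show that the threshold travels a total distance of only $O(T)$.

**PROPOSITION 4.1.** *Let $\mu\in\mathcal D(\theta)$ and $\theta_i>0$. Then*
$$ES_\varepsilon(T;p_i)=O(T^{1/2}),\qquad \sum_{t\le T}E\,\mathrm{Var}_{\nu(t)}(q_i)=O(T^{1/2}).$$

*Proof.* Work on $[T,2T]$. Let $\omega'_1,\omega'_2,\dots$ be the successive outcomes other than $i$. They are i.i.d. with law $\theta'=\theta(\cdot\mid\mathbb N\setminus\{i\})$. They are independent of the lattice path $(k,l)$ that counts the outcomes equal to $i$ and different from $i$. This path visits a given point with $k+l\ge T$ with probability at most $CT^{-1/2}$.

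Put
$$Z_l(k)=\int q_i^k\prod_{j\le l}\frac{q(\omega'_j)}{\theta'(\omega'_j)}\,\mu(dq).$$
The forecast at $(k,l)$ is $f(k,l)=Z_l(k+1)/Z_l(k)$. The difference $f(k+1,l)-f(k,l)$ is the posterior variance of $q_i$ divided by $f(k,l)$. Thus $f$ is nondecreasing in $k$, and for each $l$ the variances sum over $k$ to at most one. This proves the second assertion.

Fix $0<a<b<1$. For $s\in\{a,b\}$ define
$$\Phi_s(l)=\min_{0\le k\le2T+1}\log\big(s^{-k}Z_l(k)\big),\qquad \xi_l=\frac{\Phi_a(l)-\Phi_b(l)}{\log(b/a)}.$$
Let $k_a,k_b$ be minimizers. Substituting each in the other problem gives $k_a\le\xi_l\le k_b$. For $k\le2T$, monotonicity of $f$ shows that $f(k,l)<a$ implies $k_a\ge k+1$, and that $f(k,l)>b$ implies $k_b\le k$. Consequently
$$W(k,l)=\min\{1,(\xi_l-k)^+\}$$
equals one when $f<a$ and zero when $f>b$.

An outcome $i$ cannot raise $W$, and $\sum_k(W(k,l+1)-W(k,l))^+\le|\xi_{l+1}-\xi_l|$. So the expected number of passages of $p_i$ from above $b$ to below $a$ in the window is at most
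$$CT^{-1/2}\sum_{l<2T}E|\xi_{l+1}-\xi_l|.\tag{1}$$

The process $e^{\Phi_s(l)}$ is a minimum of positive supermartingales, hence a supermartingale. Since $x^+\le e^x$, it follows that $E(\Phi_s(l+1)-\Phi_s(l))^+\le1$. Also $\Phi_s(0)\le0$.

Choose a set of positive prior mass on which $D(\theta\|q)$ is bounded. There $-\log q_i$ and $D(\theta'\|q)$ are bounded as well. Jensen's inequality on this set gives
$$E\Phi_s(2T)\ge E\log Z_{2T}(2T+1)\ge-CT.$$
Thus $\Phi_s$ has expected total variation $O(T)$, and (1) is $O(T^{1/2})$. Finally, upward and downward passages alternate, and every $\varepsilon$-swing crosses one of a fixed finite family of intervals $[a,b]$. ∎

**PROPOSITION 4.2.** *Let $\theta$ have full support and let $\mu\in\mathcal D(\theta)$. If $R(i)$ converges as $i\to\infty$, then $ES_\varepsilon(T;I)=O(T^{1/2})$.*

*Proof.* Let $R_\infty$ be the limit and put $\delta=(1-\alpha)\varepsilon/6$. Choose $d$ with $|R(i)-R_\infty|\le\delta$ for $i>d$, and set
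$$x(t)=R_\infty+\sum_{i\le d}(R(i)-R_\infty)p_i(t).$$
By Lemma 3.1, $|I(\nu(t))-x(t)|\le\varepsilon/3$ unless some $q_i$ with $i\le d$ has posterior standard deviation above $\delta/d$. By Proposition 4.1 the expected number of these exceptional dates is $O(T^{1/2})$. Each is an endpoint of at most two swings. Every other $\varepsilon$-swing of $I$ is an $\varepsilon/(3d)$-swing of one of $p_1,\dots,p_d$. ∎

### IV.2. *Swings of the Posterior*

A rough calculation suggests what to expect of the whole posterior. An outcome of probability $u$ occurs about $Tu$ times, give or take $\sqrt{Tu}$. A prior that reacts to each occurrence must entertain values of $-\log q_i$ spread over a range of order $\sqrt{Tu}$. This costs $u\sqrt{Tu}$ per period in log-likelihood. Finite divergence keeps the cost bounded, so $u$ is at most of order $T^{-1/3}$, and the outcome causes at most about $T^{2/3}$ swings.

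The next inequality bounds the joint effect of all outcomes, including gradual drift of the posterior.

**PROPOSITION 4.3.** *Let $\theta$ have finite entropy, let $\mu\in\mathcal D(\theta)$, and let $\beta\ge2$. There is $C=C(\theta,\mu,\beta)$ such that, for every $T\ge1$ and every nonempty finite subset $F$ of the support of $\theta$,*
$$ES_\varepsilon(T;\nu)\le\frac C{\varepsilon^2}\Big(T\tau+T^{3/4}\tau^{1/4}+T^{1/2}\sigma\Big),$$
*where $\tau=1-\theta(F)$ and $\sigma=\big(\sum_{i\in F}\theta_i^{-\beta/2}\big)^{1/\beta}$.*

*Proof.* See the Appendix. ∎

**PROPOSITION 4.4.** *Let $\mu\in\mathcal D(\theta)$. Then $ES_\varepsilon(T;\nu)$ is*

(i) *$O(T^{1/2})$ if $\theta$ has finite support;*

(ii) *$O(T^{2/3})$ if the positive $\theta_i$, arranged in decreasing order, satisfy $\limsup\theta_{i+1}/\theta_i<1$;*

(iii) *$O(T^{\kappa'})$ for every $\kappa'>\kappa$, for any $\theta$.*

*Proof.* For (i) let $F$ be the support. For (ii) take $F=\{i:\theta_i>T^{-1/3}\}$ and $\beta=2$. Then $\tau=O(T^{-1/3})$ and $\sigma=O(T^{1/6})$.

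Part (iii) is trivial if $\gamma=1$. Otherwise the entropy is finite. Take $s\in(\gamma,1)$, $u=T^{-1/(3-2s)}$ and $F=\{i:\theta_i>u\}$. Then
$$\tau\le Cu^{1-s},\qquad \sigma\le u^{-1/2-1/\beta},\qquad T^{3/4}\tau^{1/4}\le T\tau+T^{2/3}.$$
The bound is $O(T^{(2-s)/(3-2s)+1/\beta})$. Choose $s$ near $\gamma$ and $\beta$ large. ∎

### IV.3. *Priors That Attain the Bounds*

Call a prior *short* if it is carried by $P(\{1,\dots,d\})$ for some $d$. If $\theta$ has infinite support, the likelihood of a short prior is a.s. eventually zero. The use of such priors is due to Freedman [12]. Fix a dense sequence $\zeta_1,\zeta_2,\dots$ of finitely supported elements of $\Theta$.

The square-root rate is attained by a version of Berk's example.

**LEMMA 4.5.** *Let $\theta_i,\theta_j>0$ with $i\ne j$. There are $\mu\in\mathcal D(\theta)$ and $\varepsilon>0$ such that a.s. $\limsup S_\varepsilon(T;x)/T^{1/2}>0$ for each of the following: $x=\nu$; $x=p_A$, if $i\in A$ and $j\notin A$; and $x=I$, if $R(i)\ne R(j)$. If $\theta$ has infinite support, $\mu$ can have full support.*

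*Proof.* Shift mass between $i$ and $j$ in opposite directions to obtain two distributions at the same finite divergence from $\theta$. Give each prior probability $1/2$. The log odds form a centered random walk with bounded steps. For large $a$, each passage across $[-a,a]$ is a swing of fixed size in the listed quantities. For $I$ this uses Lemma 3.1.

Given the past, a passage takes longer than $n$ with probability at most $Cn^{-1/2}$ [11, Section XII.7]. For small $c$, the first $cT^{1/2}$ passage times, each truncated at $T$, therefore have expected sum at most $T/2$. These passages are completed by time $T$ with probability at least $1/2$. The zero–one law gives the claim.

For full support, observe that $X_l=\sup_t\zeta_l^{N(t)}/Z(N(t))$ is a.s. finite. Choose summable weights $w_l>0$ with $Q_\theta(w_lX_l>2^{-l})\le2^{-l}$. Add $\sum w_l\delta_{\zeta_l}$ to the prior and normalize. By Borel–Cantelli and dominated convergence, the posterior mass of the added part tends to zero a.s. ∎

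For the faster rate, fix disjoint infinite sets $A_0,A_1\subset\mathbb N$ and $\eta\in(0,1/2)$. Call $t$ an *$\eta$-reversal* if, for $a=0$ or $a=1$,
$$p_{A_a}(t)>1-\eta\quad\text{and}\quad p_{A_{1-a}}(t+1)>1-\eta.$$
We build a prior whose posterior tracks the counts of some rare outcomes and whose forecast depends on the parity of their sum.

**LEMMA 4.6.** *Let $\theta$ have infinite support. There are $B,c>0$, depending only on $\eta$, with the following property. Let $g(T)=cT^{2/3}$, or let $g(T)=T^{\kappa'}$ with $\kappa'<\kappa$. For arbitrarily large $T$ there is a short prior under which, with probability at least $3/4$,*

(i) *there are at least $g(T)$ $\eta$-reversals in $[T,2T)$;*

(ii) *$Z(N(t))\ge e^{-Bt}\theta^{N(t)}$ for $T\le t\le2T$.*

*Proof.* Let $J$ be a set of $m$ outcomes with $\theta_i\in[u,2u]$. Put $x(t)=N_J(t)-t\theta_J$, where the subscript denotes restriction to $J$. Use the maximum norm on $\mathbb R^J$, and let $\langle v\rangle$ be the distance from $v$ to $\mathbb Z^J$. The *separation* of dates $t,t'$ is the pseudometric $\langle(t-t')\theta_J\rangle$.

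We shall choose $J$, $T$ and numbers $\lambda,K,\delta$, with $Tu$ arbitrarily large, so that:

(a) $\lambda mKu\le1$, $\ 2\le K\le Tu$, and $2u\le\delta\le1/16$.

(b) $2me^{-\lambda\delta^2/2}\le\eta/4$.

(c) With probability at least $0.9$, $\|x(t)\|\le K-1$ for all $t\le2T$.

(d) Some set of at least $T/8$ dates in $[T,2T)$ is partitioned into *clusters*. Each cluster lies within separation $1/8$ of an integer, its center. Dates in different clusters have separation greater than $4\delta$.

*The prior.* Suppose $\langle v+t\theta_J\rangle\le2\delta$ for some date $t$ in a cluster. By (d) this cluster is unique, and its center $t^*$ satisfies $\langle v+t^*\theta_J\rangle\le1/4$. Let $\mathrm{par}(v)\in\{0,1\}$ be the parity of the coordinate sum of the lattice point nearest to $v+t^*\theta_J$. For all other $v$ put $\mathrm{par}(v)=0$.

Choose $d\ge\max J$ so that the first $2T$ outcomes are at most $d$ with probability at least $0.95$. Choose $y_a\in A_a$ with $y_a>d$, for $a=0,1$, and put $B_0=4+\log(4/\eta)$. For $v\in[-K,K]^J$ define
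$$q_y(v)=\theta_y\exp\Big\{-B_0+\lambda\sum_{i\in J}(v_i-K)\big(\mathbf 1\{y=i\}-\theta_i\big)\Big\},\qquad y\le d.$$
By (a) these numbers sum to at most $\eta/4$. Put the remaining mass of $q(v)$ on $y_{\mathrm{par}(v)}$. The prior is the law of $q(v)$ when $v$ has density proportional to $\exp(-\lambda\sum v_i^2/2)$ on the cube.

*The posterior.* Suppose that the event in (c) holds and that none of the first $2T$ outcomes exceeds $d$. For $t\le2T$,
$$q(v)^{N(t)}=\theta^{N(t)}\exp\Big\{-B_0t+\lambda\sum_{i\in J}(v_i-K)x_i(t)\Big\}.$$
Since $2\lambda mK^2\le2T$, this gives (ii) with $B=B_0+2$. It also shows that the posterior of $v$ is normal, with mean $x(t)$ and independent coordinates of variance $1/\lambda$, conditioned on the cube. By (b) it gives probability at least $1-\eta/4$ to the ball of radius $\delta$ about $x(t)$.

Let $t$ lie in a cluster with center $t^*$, and suppose $\omega_{t+1}=i\in J$. Let $z$ be the lattice point nearest to $(t^*-t)\theta_J$. For $v$ in the ball about $x(t)$, the point $v+t\theta_J$ is within $\delta$ of $N_J(t)$. For $v$ in the ball about $x(t+1)$, it is within $\delta+2u\le2\delta$ of $N_J(t)+e_i$. The lattice points defining $\mathrm{par}(v)$ on the two balls are therefore $N_J(t)+z$ and $N_J(t)+z+e_i$. Their parities differ and $(1-\eta/4)^2>1-\eta$, so $t$ is an $\eta$-reversal.

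The number of clustered dates with $\omega_{t+1}\in J$ is binomial with mean at least $Tmu/8$. For large $Tu$ it is at least $Tmu/16$ with probability at least $0.95$. Thus (ii) holds together with $Tmu/16$ reversals with probability at least $0.8$.

*Parameters for $cT^{2/3}$.* Take $J=\{i\}$ with $u=\theta_i$ small and positive. Let $\delta=1/16$, let $\lambda$ be a constant satisfying (b), and put
$$T=\lfloor(100\lambda^2u^3)^{-1}\rfloor,\qquad K=10\sqrt{Tu}.$$
For small $u$, (a) holds, and Kolmogorov's inequality gives (c). For (d) use the single cluster $\{t:\langle tu\rangle\le1/8\}$ with center $0$. Its share of the window tends to $1/4$. Finally $Tu/16\ge cT^{2/3}$. This also covers $g(T)=T^{\kappa'}$ when $\gamma=0$.

*Parameters for $T^{\kappa'}$ when $\gamma>0$.* Take $0<s<\gamma$ and $1<w<3-2s$. There are arbitrarily small $u$ for which at least $u^{-s}$ of the $\theta_i$ lie in $[u,2u]$. Otherwise $\sum\theta_i^{s'}$ would converge for every $s'>s$. For such $u$ put
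$$m=\lceil u^{-s}\rceil,\quad T=\lfloor u^{-w}\rfloor,\quad \delta=\frac1{32\log_2T},\quad \lambda=(\log T)^4,\quad K=\sqrt{Tu}\,\log T.$$
For small $u$, (a) and (b) hold. Bernstein's inequality and a union bound give (c).

For (d) we use the ball-growing argument of Awerbuch [3]. Choose any remaining date of the window as a center. Let $V_j$ be the set of remaining dates within separation $4\delta j$ of it. The least $j\ge0$ with $|V_{j+1}|\le2|V_j|$ is at most $\log_2T$. Make $V_j$ a cluster, remove all of $V_{j+1}$, and repeat. At least half the dates enter clusters, and these satisfy (d).

Now $Tmu$ is of order $T^{(w+s-1)/w}$. This exponent tends to $\kappa$ as $s\to\gamma$ and $w\to3-2\gamma$. ∎

**PROPOSITION 4.7.** *Let $\theta$ have infinite support. There is a prior in $\mathcal D(\theta)$ with full support for which the number $X(T)$ of $\eta$-reversals before $T$ satisfies, a.s.,*
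$$\limsup_{T\to\infty}\frac{X(T)}{T^{2/3}}>0,\qquad \limsup_{T\to\infty}\frac{\log X(T)}{\log T}\ge\kappa.$$

*Proof.* Apply Lemma 4.6 with $\eta/2$. Choose $q^*$ with $B<D(\theta\|q^*)<\infty$. By the law of large numbers, $e^{Bt}(q^*)^{N(t)}/\theta^{N(t)}\to0$ a.s. The prior will be proportional to
$$\delta_{q^*}+\sum_jw_j(\delta_{\zeta_j}+\pi_j),\qquad w_1=1.$$

Given $w_j$, take $T_j$ and a short prior $\pi_j$ from the lemma. Use $g_j(T)=cT^{2/3}$ for odd $j$ and $g_j(T)=T^{\kappa-1/j}$ for even $j$. Make $T_j\ge j$ so large that, with probability at least $0.9$, the following hold for all $t\ge T_j$:

- $\zeta_1,\dots,\zeta_j$ and $\pi_1,\dots,\pi_{j-1}$ have likelihood zero;
- $(q^*)^{N(t)}\le(\eta/4)\,w_je^{-Bt}\theta^{N(t)}$.

Then choose $0<w_{j+1}\le w_j/2$ so small that, with probability at least $0.95$,
$$4w_{j+1}\le(\eta/4)\,w_je^{-2BT_j}\theta^{N(2T_j)}.$$
The later components have total weight at most $4w_{j+1}$ and likelihood at most one.

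With probability at least $1/2$ these events and that of the lemma all hold. The component $\pi_j$ then has posterior weight at least $1-\eta/2$ throughout $[T_j,2T_j]$, so $X(2T_j)\ge g_j(T_j)$. This happens for infinitely many odd $j$ with probability at least $1/2$, and likewise for even $j$. The zero–one law finishes the proof. ∎

These rates can also be forced in calendar time. Give both arms this parameter and prior. Both succeed in window $j$ with probability at least $1/4$, and every policy plays one of them $2T_j$ times in the first $4T_j$ periods. Now apply the zero–one law to the sequence of pairs of outcomes.

### IV.4. *The Exact Exponents*

**PROPOSITION 4.8.** *As $\mu$ ranges over $\mathcal D(\theta)$, the largest a.s. exponents are as follows.*

(i) *For the posterior it is $1/2$ if $\theta$ has finite support, and $\kappa$ otherwise.*

(ii) *Let $\theta$ have full support and let $R$ be nonconstant. For the Gittins index it is $1/2$ if $R(i)$ converges, and $\kappa$ otherwise.*

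(iii) *Let $\theta$ have full support and let $\emptyset\ne A\ne\mathbb N$. For $p_A$ it is $1/2$ if $A$ is finite or cofinite, and $\kappa$ otherwise.*

*When $\theta$ has infinite support, each maximum is attained by a prior with full support.*

*Proof.* Forecasts and the index are Lipschitz in total variation. The upper bounds thus follow from Propositions 4.1, 4.2 and 4.4. Lemma 4.5 attains $1/2$.

An $\eta$-reversal moves the posterior by at least $1-2\eta$. With $A_0=A$ and $A_1=\mathbb N\setminus A$, it moves $p_A$ by as much. If $R^0=\liminf R(i)$ is less than $R^1=\limsup R(i)$, choose $A_a$ so that $|R-R^a|\le\eta$ on $A_a$. By Lemma 3.1, a reversal then moves the index by at least
$$R^1-R^0-\frac{4\eta}{1-\alpha},$$
which is positive for small $\eta$. Proposition 4.7 attains $\kappa$ in all three cases. ∎

For geometric and Poisson outcomes, Propositions 4.4(ii) and 4.7 give the sharp order $T^{2/3}$ with no logarithmic gap.

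### IV.5. *Generic Priors*

Without finite divergence, nothing limits the log-likelihood that a prior can spend on reversals.

**PROPOSITION 4.9.** *Fix $A_0,A_1$ as above. For a residual set of pairs $(\theta,\mu)\in\Theta\times P(\Theta)$, a.s. the set of $\eta$-reversals has upper density one for every $\eta$.*

*Proof.* For $j\ge3$ consider the event that, for some $T>j$, we have $Z(N(T))>0$ and more than $(1-1/j)T$ dates before $T$ are $(1/j)$-reversals. Let $\mathcal U_j$ be the set of pairs for which this event has probability greater than $1-1/j$.

Membership in $\mathcal U_j$ is witnessed by finitely many finite histories. Their probabilities are continuous in $\theta$, and forecasts are continuous in $\mu$ where $Z>0$. So $\mathcal U_j$ is open.

For density, let $\theta$ have infinite support and let $\mu'$ be short. Such pairs are dense. With probability greater than $1-1/(2j)$, $\mu'$ has likelihood zero by some fixed date $t_0\ge1$. Take $T>jt_0$. Choose $d$ so that the first $T$ outcomes are at most $d$ with probability greater than $1-1/(2j)$, and choose $y_a\in A_a$ above $d$.

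For $k=0,\dots,T$, let $q(k)$ give mass $d^{-1}e^{-\lambda(T+1-k)}$ to each $y\le d$ and the rest to $y_{k\bmod2}$. Let $\pi$ weight $q(k)$ in proportion to $e^{-\lambda k^2/2}$. Use the prior $(1-w)\mu'+w\pi$ with any $w\in(0,1)$. On the two events just described, the posterior at $t\in[t_0,T]$ weights $q(k)$ in proportion to $e^{-\lambda(k-t)^2/2}$. For large $\lambda$, every date in $[t_0,T)$ is then a $(1/j)$-reversal. Letting $w\to0$ proves density.

On the residual set $\bigcap_j\mathcal U_j$, infinitely many of the defining events occur a.s. ∎

## V. CONCLUDING REMARKS

Feldman [10] asked whether something peculiar to a countable outcome space underlies his results. For the frequency of oscillation, Proposition 4.8 locates one such peculiarity. The largest exponent of the posterior is $1/2$ for finite support and lies in $[2/3,1]$ for infinite support. No true distribution gives a value strictly between $1/2$ and $2/3$.

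His assumption of independent arms is essential here. Take the two-point bandit of D. Feldman [9], with prior probability $1/2$ on each of the success vectors $(3/4,1/4)$ and $(1/4,3/4)$. Let the truth be $(1/4,1/4)$. The arms are equally informative, so optimal play is myopic. Away from zero, the log odds step toward zero with probability $3/4$. They are therefore positive recurrent, and swings occur at a linear rate despite finite divergence. Cycles of this kind go back to Nyarko [18].

Some questions remain. Our lower bounds hold along a sequence of horizons, and for heavy tails we have determined only the exponent. Moreover, one index can overtake another through an arbitrarily small movement, so these results do not bound the number of switches between arms.

## Appendix

*Proof of Proposition 4.3.* Let the outcomes arrive at the jumps of an independent Poisson process of rate one. From now on $N(t)$ has independent Poisson coordinates with means $t\theta_i$.

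At least $T$ outcomes arrive by time $2T$ with probability at least $1/2$, independently of their values. By dyadic summation it therefore suffices to prove the bound for the number $S$ of swings in a continuous window $[T,2T]$. Put $\delta=\sigma T^{-1/2}$. Since $ES\le T$, we may assume $\delta\le1$. Then $T\theta_i\ge1$ for $i\in F$.

*Step 1. Preliminary estimates.* By finite entropy there is a set $B$ with $\mu(B)>0$ on which $-\sum\theta_j\log q_j$ is bounded. For $j$ in the support of $\theta$, let $\ell_j$ be the mean of $-\log q_j$ under $\mu(\cdot\mid B)$. Then $\sum\theta_j\ell_j<\infty$, and Jensen's inequality gives
$$0\le-\log Z(n)\le L(n):=-\log\mu(B)+\sum_jn_j\ell_j.$$

For a vector $N$ of independent Poisson variables and $\varphi\ge0$,
$$E[N_j\varphi(N)]=E[N_j]\,E\varphi(N+e_j).\tag{A1}$$
Hence, if $EN_j\le3T\theta_j$ and $\varphi^*(n)$ dominates $\varphi(n)$ and every $\varphi(n+e_j)$,
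$$E[L(N)\varphi(N)]\le CT\,E\varphi^*(N).\tag{A2}$$

Let $\chi(n)$ be the indicator that $n_i\ge1$ for all $i\in F$. Put $H(q)=-\sum_F\theta_i\log q_i$ and $p_i(n)=\int q_i\,d\nu_n$. When $\chi(n)=1$ define
$$g_i(n)=-\int\log q_i\,d\nu_n,\qquad \bar H(n)=\sum_F\theta_ig_i(n),\qquad h(n)=-\sum_F\theta_i\log p_i(n).$$
Set these three functions to zero when $\chi(n)=0$. By Jensen's inequality, $G:=\bar H-h\ge0$. Define also
$$\rho_t(n)=\max_{i\in F}\frac{(t\theta_i-n_i\mathbf 1\{n_i\ge2\})^+}{\max(n_i,1)}.$$
This function is nonincreasing in $n$, and $1-\chi\le\rho_t$ for $t\ge T$.

The divergence of $\nu_n$ from $\mu$ is nonnegative. This gives the first of the following bounds, which implies the second:
$$\sum_Fn_ig_i(n)\le L(n),\qquad 0\le h\le\bar H\le(1+\rho_t)L/t.\tag{A3}$$

Write $\lambda=t\theta_i\ge1$. The $i$th term in $\rho_t(N(t))$ is at most $2|N_i-\lambda|/\lambda$ when $N_i\ge\max(2,\lambda/2)$. The opposite event has probability at most $Ce^{-\lambda/8}$, and on it the term is at most $\lambda$. So its $\beta$th moment is at most $C\lambda^{-\beta/2}$. Summing over $F$ and using $\beta\ge2$,
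$$E\rho_t(N(t))^2\le C\delta^2,\qquad t\ge T.\tag{A4}$$

*Step 2. The effect of a single outcome.* This step rests on the link between symmetrized divergence and generalization error for Gibbs posteriors; see Aminian et al. [1].

The divergence of $\nu_{n+e_i}$ from $\nu_n$ is nonnegative, so $-\log p_i(n)\ge g_i(n+e_i)$ when $\chi(n)=1$. Thus
$$G(n)\le\chi(n)\sum_F\theta_i\big(g_i(n)-g_i(n+e_i)\big).$$
Let $T\le t\le2T$ and $N=N(t)$. By (A1) and (A3),
$$t\,EG(N)\le\sum_FE\big[(t\theta_i-N_i\mathbf 1\{N_i\ge2\})\,g_i(N)\big]\le E[\rho_t(N)L(N)].$$
Then (A2) and (A4) give
$$EG(N(t))\le C\delta.\tag{A5}$$

*Step 3. The posterior dispersion of $H$.* For $0<b\le T$ put
$$\Lambda(n)=\log\int e^{-b(H-\bar H(n))}\,d\nu_n\ge0$$
when $\chi(n)=1$, and $\Lambda(n)=0$ otherwise. Write $\Gamma=1+\sqrt{T\tau}$. We claim that
$$\int_T^{2T}E\Lambda(N(t))\,dt\le C\,(bT\delta+b^2\Gamma).\tag{A6}$$

Let $N'$ be an independent copy of the count process with the outcomes outside $F$ deleted. Then $EN'(b)=b\theta_F$, where $\theta_F$ is $\theta$ set to zero off $F$. When $\chi(n)=1$,
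$$\Lambda(n)=\log Z(n+b\theta_F)-\log Z(n)+b\bar H(n).$$
By Hölder's inequality $\log Z$ is convex. Therefore
$$\log Z(n+b\theta_F)\le E\log Z(n+N'(b))=\log Z(n)-\int_0^bEh(n+N'(s))\,ds.$$
It follows that
$$E\Lambda(N(t))\le\int_0^bE\big[\bar H(N(t))-\chi(N(t))\,h(N(t)+N'(s))\big]\,ds.\tag{A7}$$

By (A3), deleting the factor $\chi$ changes the integrand by at most
$$T^{-1}E\Big[\rho_t(N(t))\,\big(1+\rho_{t+s}(N(t)+N'(s))\big)\,L(N(t)+N'(s))\Big]\le C\delta.$$
The last inequality uses (A1) for the coordinates of both vectors, the monotonicity of $\rho$, the Cauchy–Schwarz inequality and (A4).

Let $\bar h(t',t)$ be the mean of $h$ when the coordinates in $F$ have run for time $t'$ and the others for time $t$. On $[T,3T]^2$ we have $0\le\bar h\le C$ by (A2)–(A4). Let $K$ be the total count outside $F$, which is Poisson with mean $t\tau$. Differentiating its law and using (A2)–(A4) again,
$$\frac{\partial\bar h}{\partial t}=\frac{E[(K-t\tau)h]}t\le\frac CT\,E(K+1-t\tau)^+\,E(1+\rho_{t'})\le\frac{C\Gamma}T.$$
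Here $K$ is independent of $\rho_{t'}$, which depends only on the coordinates in $F$.

With (A5), the integrand in (A7) is thus at most
$$C\delta+\bar h(t,t)-\bar h(t+s,t)\le C\delta+\bar h(t,t)-\bar h(t+s,t+s)+Cs\Gamma/T.$$
The integral of $\bar h(t,t)-\bar h(t+s,t+s)$ over $t\in[T,2T]$ telescopes to at most $Cs$. This proves (A6).

*Step 4. Counting the swings.* The event $\chi(N(T))=0$ has probability at most $C\delta$ and is independent of later arrivals. It contributes at most $CT\delta$ to $ES$. Work on its complement.

Mark the time $T$. Thereafter mark each first time at which the posterior is at distance at least $\varepsilon/2$ from its value at the preceding mark. Every swing interval $(s,t]$ contains a mark.

Let $\nu^*$ be the posterior at the latest mark, and write the current posterior as $d\nu_n=e^z\,d\nu^*$, allowing $z=-\infty$. Put $f(z)=(1-e^z)/(1+e^z)$ and
$$\Delta=\int f(z)\,d\nu^*=\frac12\int\frac{(1-e^z)^2}{1+e^z}\,d\nu^*.$$
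We have $\Delta\le1$, and Cauchy–Schwarz gives $\Delta\ge\|\nu_n-\nu^*\|^2$. Let $Y(t)$ be the current value of $\Delta$ plus the values it reached at all earlier marks before being reset. Then $Y(T)=0$ and $Y(2T)\ge\varepsilon^2S/4$.

Outcomes outside $F$ raise $Y$ at an expected rate of at most $\tau$. An outcome $i\in F$ adds $d_i=\log(q_i/p_i(n))$ to $z$. Direct differentiation shows that $-2e^z\le f'\le0$ and $f''\le e^z$. Convexity of $e^z-f(z)$ then gives
$$f(z+d_i)-f(z)\le f'(z)\,d_i+e^z(e^{d_i}-1-d_i).$$
Multiply by $\theta_i$, sum over $F$, and integrate against $\nu^*$. Since $\sum_F\theta_id_i=h-H$ and $\int e^{d_i}d\nu_n=1$, the expected rate of growth of $Y$ at state $n$ is at most
$$\tau+G+2\int(H-h)^+\,d\nu_n.$$

Jensen's inequality gives $\exp\{b\int(\bar H-H)^+d\nu_n\}\le1+e^\Lambda\le2e^\Lambda$. Hence
$$\int(H-h)^+\,d\nu_n=G+\int(h-H)^+\,d\nu_n\le G+\frac{1+\Lambda}b.$$
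Integrating over the window and using (A5) and (A6),
$$\varepsilon^2ES\le C\,\big(T\tau+T\delta+T/b+b\Gamma\big).$$
Take $b=\sqrt{T/\Gamma}$. Then $T/b+b\Gamma\le2(T^{1/2}+T^{3/4}\tau^{1/4})$. Since $T\delta=T^{1/2}\sigma$ and $\sigma\ge1$, the proposition follows. ∎
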